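# Dynamic Servers with Cloning Fees: A Nearly Logarithmic Lower Bound on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *dynamic servers* problem of Charikar, Halperin, and Motwani, servers may be cloned and merged, and every active server pays rent. They gave an $O(\min\{\log n,\log\rho\})$-competitive algorithm for $n$ requests in a metric space of normalized diameter $\rho$, and left open the extension in which cloning or merging has a price. We show that if one cloning and one merging together cost $F$, then every randomized online algorithm on a path with at least $F$ unit edges has competitive ratio $\Omega(\frac{\log F}{\log\log F})$. Thus, for $F=\rho$, no algorithm can beat the logarithmic bound by more than a factor $O(\log\log\rho)$, even on the line. The result holds with paid or free deletion. The same construction gives a lower bound of $\Omega(\frac{\log h}{\log\log h})$ for the randomized $(h,k)$-server problem on the real line, for every $k\ge h$. It also shows that the infinite server problem on the line has no competitive algorithm.

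## 1 Introduction

We study the dynamic servers problem [8] when changing the number of servers carries a fee. Requests arrive online in a metric space, and each must be visited by a server. The algorithm pays for the distance its servers move and pays rent for each server it keeps. In the basic model it may clone a server, or merge two servers at the same point, for nothing.

For the basic model, Charikar, Halperin, and Motwani [8] proved an upper bound of $O(\min\{\log n,\log\rho\})$ in every metric space, and a lower bound of $\Omega(\frac{\log\log\rho}{\log\log\log\rho})$ on the line. When servers can be deleted for free, the optimal deterministic ratio on the discrete line is $\Theta(\sqrt{\log\rho})$ [3, 10]. One might therefore expect the line to remain much easier than the general bound suggests in the extension with cloning and merging costs proposed in [8]. We show that it does not, even if the costs are the same at every location and the algorithm is randomized.

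Section 2 gives the model and the main theorem. In Section 3 we construct a random request sequence with many scales. In Section 4 we show that an offline algorithm, with servers on a small fraction of the points, pays $o(1)$ per request. In Section 5 we show that an online algorithm pays $\Omega(1)$ per request unless it occupies most of the points. Section 6 combines the two bounds and derives the consequences for the $(h,k)$-server and infinite server problems.

Some questions remain. We prove no upper bound for the model with fees, and do not know whether $O(\log\rho)$ is attainable there. Can the factor $\log\log F$ be removed from the lower bound? Our bound needs a large fee, and says nothing about the basic model.

**Motivation and Applications.** In the video-on-demand and web applications of [8], a server is a replica of some data. Installing a replica may have a setup cost in addition to transmission and storage, and the fee models this cost.

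A large fee also connects dynamic servers to resource augmentation. In the *$(h,k)$-server problem*, an online algorithm with $k$ servers is compared with an offline algorithm with $h\le k$ servers. In the *infinite server problem* [9], both have an unlimited supply of servers at a source point. The trip from the source acts as a cloning fee.

**Previous Work.** Sufficiently many extra servers give a constant ratio for paging [12] and on trees of bounded depth [2, 7]. Coester, Koutsoupias, and Lazos [9] proved a deterministic lower bound of $3.146$ for the infinite server problem on the line. This is the best published bound for the line that we know of. Bienkowski, Byrka, Coester, and Jeż [4] proved an $\Omega(\log\log h)$ lower bound for the $(h,k)$-server problem on tree metrics, for all $k$. Our bound is almost exponentially larger and holds on the line. In the other direction, a recent preprint [11] gives a randomized $O(\log^2 h)$ upper bound without extra servers.

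Three ideas in the proof have precedents. A small advantage in the number of servers is compounded over many levels in [4]. An offline algorithm profits from random deviations in the request counts in [5, 6], where a single point lacks a server. Square-root cancellation between scales is familiar from optimal matching [1].

## 2 Dynamic Servers with Fees

The metric space is the path $\{0,1,\ldots,\rho\}$ with unit edges, and initially there is one server, at $0$. At each integer time a batch of requests arrives, and its requests are served online, in order. Moving a server costs the distance moved. After each batch the algorithm pays one unit of rent per server.

Cloning a server at its location costs $F_c\ge0$, and merging two servers at the same location costs $F_m\ge0$. The *fee* is $F=F_c+F_m$. With *paid deletion*, merging is the only way to remove a server. With *free deletion*, a server other than the last may be discarded anywhere at no cost, and $F_m=0$.

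A randomized algorithm is $c$-competitive if its expected cost on every sequence is at most $c\cdot\mathrm{OPT}+c_0$, where $c_0$ does not depend on the sequence.

THEOREM 2.1. *Let $F$ be sufficiently large and let $\rho\ge F$. With either paid or free deletion, every randomized online algorithm for dynamic servers with fee $F$ on $\{0,\ldots,\rho\}$ has competitive ratio $\Omega(\frac{\log F}{\log\log F})$. If $c_0=0$, sequences of $O(F^2)$ requests suffice.*

## 3 The Request Sequence

Let $\alpha=10^{-3}$ and $A=80/\alpha$, and let $R$ be a sufficiently large integer. The lower bound will be $\Omega(R)$. Put
$$m=R^2,\qquad s=R^4,\qquad D=A(2R-1).$$
Divide the *levels* $D,D-1,\ldots,1$ into $2R-1$ *stages* of $A$ consecutive levels. Each level $i$ has a parameter $N_i$, which is constant within a stage. Starting from level $D$, its values in the successive stages are
$$1,\ 2,\ \ldots,\ R-1,\ R,\ R-1,\ \ldots,\ 1.$$
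Define
$$K_i=3sN_i,\qquad w_0=s,\qquad w_i=K_i\,m\,w_{i-1},\qquad d_i=w_i/s .$$
Thus $d_0=1$ and $d_i=3N_i\,m\,w_{i-1}$. Let $W=w_D$, and note that $\log W=O(R\log R)$.

The points $1,\ldots,W$ are called *sites*. For each $i$, partition them into intervals of $w_i$ sites, called *cells* of level $i$. When discussing a fixed level $i\ge1$, we write
$$N=N_i,\qquad K=K_i,\qquad w=w_{i-1},\qquad d=d_{i-1}.$$
Then $sd=w$ and $d_iw_i=3NK(mw)^2$.

A level-$i$ cell is divided into $K$ *blocks*, numbered $0,\ldots,K-1$, each consisting of $m$ cells of level $i-1$. For $1\le j\le K-1$, *center* $j$ is the boundary between blocks $j-1$ and $j$. Let $I_{j,r}$ be the union of the $2r$ cells of level $i-1$ nearest to center $j$.

We define a random sequence on each cell, called a *unit*. A level-0 unit requests every site of its cell once, from left to right. For $i\ge1$:

- A *pass* over $I_{j,r}$ consists of one level-$(i-1)$ unit on each cell of $I_{j,r}$, from left to right.
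- A *burst* at center $j$ consists of $s$ passes over $I_{j,1}$, then $s$ passes over $I_{j,2}$, and so on up to $I_{j,m-1}$.
- A *level-$i$ unit* consists of three *thirds*. Each third has $N(K-1)$ bursts, at uniformly random centers.

All random choices are independent. The level-$(i-1)$ units inside a level-$i$ unit are its *children*. There are always $3N(K-1)sm(m-1)$ of them, which is at most $d_iw_i/(dw)$. Hence
$$(\text{number of level-}i\text{ units in a level-}D\text{ unit})\cdot d_iw_i\ \le\ d_DW. \tag{1}$$
In particular, a level-$D$ unit has at most $d_DW$ requests.

Let $\sigma_T$ be the concatenation of $T$ independent level-$D$ units. The following two lemmas concern movement cost only. They are proved in Sections 4 and 5.

LEMMA 3.1. *An offline algorithm with $2W/R^2$ servers, starting at $0$ and staying in $\{0,\ldots,W\}$, can serve $\sigma_T$ with expected movement at most $2W^2/R^2+O(Td_DW/R)$.*

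LEMMA 3.2. *Suppose a deterministic online algorithm starts with an unlimited supply of servers at $0$ and none elsewhere. Let $Z$ be the number of servers it draws from the supply while serving $\sigma_T$. Then its expected movement is at least $Td_D\,(0.9W-\mathbf E Z)$.*

## 4 The Offline Problem

The idea is as follows. Within a unit, the demands on neighboring blocks differ by a relative amount of about $N^{-1/2}$. Knowing this in advance, we shift a fraction of about $N^{-1/2}$ of the servers toward the busier block. This raises the server density seen by a typical request by a factor $1+\Omega(1/N)$, and costs $O(N^{-3/2})$ per request.

Paying separately for $\Theta(R)$ levels with $N=\Theta(R)$ would cost about $R^{-1/2}$ per request. Instead, each unit delegates its transport to its children, which combine it with their own. The contributions of different levels then add in squares, and the cost falls to $O(1/R)$.

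We treat the servers as a divisible mass, and require mass at least $1$ at each request. This loses nothing, by a standard rounding. Choose $u$ uniformly in $(0,1]$, once, and keep the $j$th server at the first point where the cumulative mass reaches $j-1+u$. Every point of mass at least $1$ then holds a server. The expected movement between two configurations is the $L_1$ distance between their cumulative mass functions, which is at most the cost of moving the mass.

### 4.1 Algorithm Relay

Begin by placing *working mass* $1/R^2$ at every site. For each $0\le i\le D$, also place a *level-$i$ store* of mass $2d_i$ at every multiple of $w_i$ in $\{0,\ldots,W\}$. Each level-$i$ cell has such a store at either end. The total mass is at most $W/R^2+4(D+1)W/s\le 2W/R^2$, and any unused mass stays at $0$. This setup costs at most $2W^2/R^2$.

Define a *cap* $P_i$ by $P_i=(N_i/R)^2$ in the first $R$ stages, and $P_i=1$ afterwards. Set $N_0=P_0=1$.

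Algorithm Relay is called on a level-$i$ unit with a *load* $\varphi\in[-1,1]$. At the time of the call, the working mass has the same value $p>0$ at all sites of the unit's cell. The call must serve the unit and transfer mass $\varphi d_i$ from the cell's left level-$i$ store to its right one, leaving everything else as it was. Throughout, a negative amount means a transfer in the opposite direction. Level-$D$ units are called with $\varphi=0$.

To *ship* the load is to make the transfer directly, at cost $|\varphi|d_iw_i$. There are three cases.

*(a) $p\ge1$.* Every request is already covered. Ship the load and make no recursive calls.

*(b) $p<1$ and $i=0$.* Mass $1$ from the left store walks through the cell and returns, at cost $2w_0$. Then ship the load.

*(c) $p<1$ and $i\ge1$.* Let $b=\min\{p,P_i\}$. If $|\varphi|>\alpha b/N$, ship the load and continue with $\varphi=0$. From now on, therefore,
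$$|\varphi|\le\alpha b/N. \tag{2}$$

Let $c_j^\nu$ be the number of bursts at center $j$ in third $\nu$, with $c_0^\nu=c_K^\nu=0$. Using the counts of the middle third, define
$$\xi_j=\operatorname{sign}\big(c_{j+1}^{(2)}-c_{j-1}^{(2)}\big)\qquad(2\le j\le K-2),$$
where $\operatorname{sign}(0)=0$. Let $\xi_j=0$ for the other $j$. Put $a=\alpha b/\sqrt N$, and for $0\le j\le K$ let
$$f_j^{(1)}=\varphi N+a\xi_j,\qquad f_j^{(2)}=\varphi N,\qquad f_j^{(3)}=\varphi N-a\xi_j .$$
Note that $|f_j^\nu|\le2\alpha b$.

During third $\nu$ we transfer mass $f_j^\nu$ per site, or $f_j^\nu mw$ in all, from block $j-1$ to block $j$. The two level-$i$ stores stand in for blocks $-1$ and $K$. If $c_j^\nu=0$, the transfer is made directly at the end of the third. Otherwise each burst at $j$ transfers $\varphi'=f_j^\nu/c_j^\nu$ per site, as follows.

Regard the burst as beginning with $s$ empty passes over $I_{j,0}$, whose two ends are both at the center. In each pass over $I_{j,r}$, for $0\le r\le m-1$:

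1. Take mass $\varphi'd$, evenly, from the cell just left of $I_{j,r}$. Put it in the level-$(i-1)$ store at the left end of $I_{j,r}$.
2. Call Relay on each child in the pass, with load $\varphi'$.
3. Take mass $\varphi'd$ from the level-$(i-1)$ store at the right end of $I_{j,r}$. Spread it evenly over the cell just right of $I_{j,r}$.

Since $sd=w$, the burst removes $\varphi'$ from each site of block $j-1$ and adds $\varphi'$ to each site of block $j$.

We check that the algorithm is well defined. For every $j$ we have $\sum_\nu f_j^\nu=3\varphi N$. So the blocks are restored at the end, and the level-$i$ stores exchange $3\varphi Nmw=\varphi d_i$, in three equal installments. In a pass, each level-$(i-1)$ store involved first receives $\varphi'd$ and then gives it up. Its content therefore never falls below $d$, which also justifies case (b).

Between calls to children, the working mass on a cell of block $j$ is uniform. It equals $p+\Delta$, where
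$$\Delta=\varphi N(\theta_j-\theta_{j+1})+a(\lambda_j\xi_j-\lambda_{j+1}\xi_{j+1}). \tag{3}$$
Here $\theta_j\in[0,1]$ is the fraction of $f_j^\nu$ applied to this cell so far, and $\lambda_j$ equals $\theta_j$, $1$, or $1-\theta_j$ according as $\nu=1$, $2$, or $3$. By (2),
$$|\Delta|\le3\alpha b\le 3\alpha p, \tag{4}$$
so the working mass stays positive.

The *relative cost* of a level-$i$ call is its own movement, excluding recursive calls, divided by $d_iw_i$.

LEMMA 4.1. *In case (c), the expected relative cost apart from shipping is at most $3/m+b/N^2$.*

*Proof.* Steps 1 and 3 cost at most $2dw$ per pass. There are at most $3NKms$ passes, so they contribute at most $2/m$. The six transfers with $j\in\{0,K\}$ cost at most $(mw)^2$ each, and contribute at most $2/(NK)\le1/m$.

For any other $j$, we have $c_j^\nu=0$ with probability at most $e^{-N}$, and the direct transfer then costs at most $b(mw)^2$. These transfers contribute at most $be^{-N}/N\le b/N^2$ in expectation. □

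### 4.2 Analysis of Algorithm Relay

We first describe what a random child sees.

LEMMA 4.2. *Fix $p$ and $\varphi$ in case (c), satisfying (2). Choose a child uniformly at random, and let $p+\Delta$ and $\varphi'$ be its working mass and load. Then, over this choice and the random centers,*
$$\frac{\alpha b}{10N}\le\mathbf E\Delta\le\frac{\alpha b}{N},\qquad \mathbf E\Delta^2\le\frac{17\alpha^2b^2}{N},\qquad \mathbf E\varphi'^2\le\varphi^2+\frac{7\alpha^2b^2}{N^3}.$$

*Proof.* Let $M=N(K-1)$ and $q=1/(K-1)$. The chosen child lies in a uniformly random third $\nu$, and in the $t$th burst of that third for a uniformly random $t$. This burst has a uniformly random center $j$. Condition on $\nu$, $t$, and $j$. The other centers remain independent and uniform, and the child is equally likely to be on either side of center $j$, independently of them.

Thus $c_j^\nu=1+X$, where $X$ has distribution $\mathrm{Bin}(M-1,q)$. The count at any other center in this third has the same distribution as $X$. The identity
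$$\frac{\binom{M-1}{x}}{(x+1)\cdots(x+\ell)}=\frac{\binom{M-1+\ell}{x+\ell}}{M\cdots(M-1+\ell)}$$
gives
$$\mathbf E\,\frac1{(X+1)\cdots(X+\ell)}\le\frac1{(Mq)^\ell}=\frac1{N^\ell}. \tag{5}$$

*The load.* For $c\ge1$ we have $\frac1{c^2}\le\frac1{c(c+1)}+\frac3{c(c+1)(c+2)}$. Hence $\mathbf E(c_j^\nu)^{-2}\le(1+3/N)/N^2$. If $\nu\ne2$, then $\xi_j$ has mean zero and is independent of $c_j^\nu$. If $\nu=2$, then $f_j^\nu$ is deterministic. In both cases
$$\mathbf E\varphi'^2\le(1+3/N)(\varphi^2+a^2/N^2),$$
and the third claim follows from (2).

*The first term of (3).* Assume for now that $3\le j\le K-3$. The cell of the chosen child has already undergone its whole transfer from the current burst, during earlier and narrower passes. So for each relevant center $l$, the number $\theta_l$ is the fraction of this third's bursts at $l$ that are among the first $t$. It is $0$ if there are no such bursts.

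The first term of (3) is $\varphi N(\theta_j-\theta_{j+1})$ for a child on the right, and $\varphi N(\theta_{j-1}-\theta_j)$ for a child on the left. Since $\theta_{j-1}$ and $\theta_{j+1}$ have the same distribution, this term has mean zero.

To bound its second moment, let $\tau=(t-1)/(M-1)$. Given their number, the other bursts at a center occupy a uniformly random subset of the other $M-1$ positions. The mean and variance of the hypergeometric distribution give
$$\mathbf E[(\theta_j-\tau)^2\mid X]\le\frac{X/4+1}{(X+1)^2}\le\frac1{X+1}.$$
For $l=j\pm1$ with count $c$, the corresponding bound is $1/(4c)$ if $c\ge1$, and $1$ if $c=0$. Both are at most $1/(c+1)$. By (5), $\mathbf E(\theta_j-\theta_{j\pm1})^2\le4/N$. So the first term has second moment at most $4\alpha^2b^2/N$.

*The second term of (3).* Its square is at most $4a^2=4\alpha^2b^2/N$. If $\nu\ne2$, it has mean zero, because the signs have mean zero and are independent of the $\theta$'s.

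Let $\nu=2$. The term is $a(\xi_j-\xi_{j+1})$ on the right and $a(\xi_{j-1}-\xi_j)$ on the left. By symmetry $\mathbf E\xi_j=0$. Both $-\xi_{j+1}$ and $\xi_{j-1}$ have the form $\operatorname{sign}(1+X-Y)$, where $Y$ is the count at center $j+2$ or $j-2$. Given $z=X+Y$, the variable $X$ has distribution $\mathrm{Bin}(z,1/2)$. Therefore
$$\mathbf E[\operatorname{sign}(1+X-Y)\mid z]=\Pr[X-Y\in\{0,1\}\mid z]=\binom z{\lceil z/2\rceil}2^{-z}.$$
This lies between $(2z+2)^{-1/2}$ and $(z+1)^{-1/2}$. We have $\mathbf Ez\le2N$, and $\mathbf E\frac1{z+1}\le1/N$ by (5). Jensen's inequality places the mean of the sign between $1/(3\sqrt N)$ and $1/\sqrt N$.

Averaging over $\nu$ and $t$, we find that for $3\le j\le K-3$,
$$\frac{\alpha b}{9N}\le\mathbf E[\Delta\mid j]\le\frac{\alpha b}{3N},\qquad \mathbf E[\Delta^2\mid j]\le\frac{16\alpha^2b^2}N .$$
The other four centers have total probability $4/(K-1)\le2/(Ns)$, and (4) applies to them. Since $s$ is large, the first two claims follow. □

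Now take a level-$D$ unit $U_D$, and repeatedly let $U_{i-1}$ be a uniformly random child of $U_i$. The working mass and load of $U_i$ depend only on choices at higher levels. So Lemmas 4.1 and 4.2 apply conditionally at every step. Call $U_i$ *open* if Relay is called on it with $p<1$. Let $b_i=\min\{p,P_i\}$ if $U_i$ is open, and $b_i=0$ otherwise.

LEMMA 4.3. *We have $\mathbf Eb_i\le20(N_i/R)^2$ for all $i\ge1$, and $U_0$ is open with probability at most $5/R^4$.*

*Proof.* Let $\eta=\alpha/(20N)$. Since $\frac1{1+u}\le1-u+2u^2$ for $|u|\le1/2$, Lemma 4.2 gives, for an open unit,
$$\mathbf E\,\frac1{p+\Delta}\le\frac1p\Big(1-\frac{\alpha b}{10Np}+\frac{34\alpha^2b^2}{Np^2}\Big)\le\frac1p\Big(1-\eta\,\frac bp\Big).$$
Let $x=P_i/p$ if $U_i$ is open, and $x=0$ otherwise. Let $x'$ be the same quantity for $U_{i-1}$, computed with the old cap $P_i$. For an open unit $b/p=\min\{1,x\}$, so in all cases the conditional mean of $x'$ is at most
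$$x-\eta x\min\{1,x\}\ \le\ 1+(1-\eta)(x-1). \tag{6}$$
Put $\mu=(1+1/N)^2$, and observe that $(1-\eta)^A\le e^{-4/N}\le\mu^{-2}$.

We claim that $\mathbf Ex\le5$ at the start of each of the first $R$ stages. Initially $x=1$. If the claim holds for one stage, then by (6) the mean at its end is at most $1+4/\mu^2$. Changing to the next cap multiplies this by $\mu$, and $\mu+4/\mu\le5$ because $1\le\mu\le4$. This proves the claim.

From stage $R$ onward the cap is $1$, so $x>1$ for every open unit. The left side of (6) is then $(1-\eta)x$, and a stage with parameter $N$ multiplies $\mathbf Ex$ by at most $(\frac N{N+1})^4$. During such a stage, the probability of being open is therefore at most
$$5\Big(\frac{N+1}{R+1}\Big)^4\le20(N/R)^2.$$
After the last stage it is at most $5/(R+1)^4$. Since $b_i\le1$, this proves the lemma for these stages. In the earlier stages, $b_i\le P_i=(N_i/R)^2$. □

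LEMMA 4.4. *The expected total relative cost of shipping in $U_D,\ldots,U_0$ is $O(1/R)$.*

*Proof.* For a level-$i$ call, consider the potential
$$G=\sqrt{\varphi^2+(b/N_i)^2},\qquad\text{where } b=\min\{p,P_i\}.$$
Initially $G=1/R^2$. The last call in the chain falls under case (a) or (b), and ships at relative cost $|\varphi|\le G$. Shipping in case (c) occurs only when $|\varphi|>\alpha b/N$. It lowers $G$ by
$$\frac{\varphi^2}{G+b/N}\ge\frac{\varphi^2}{|\varphi|+2b/N}\ge\frac\alpha3|\varphi|.$$

Now suppose (2) holds, so that $b/N\le G\le2b/N$, and pass to a random child. First keep the old $N$ and the old cap, and let $b'$ and $G'$ be the resulting values. If $p\le P_i$ then $0\le b'\le b+\Delta$, and otherwise $0\le b'\le b$. By Lemma 4.2,
$$\mathbf EG'^2\le G^2+(7\alpha^2+2\alpha+17\alpha^2)\frac{b^2}{N^3}\le\Big(1+\frac1N\Big)G^2 .$$
Changing to $N_{i-1}$ and $P_{i-1}$ multiplies the potential by at most $1+2/N$. The expected potential of the child is thus at most
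$$\Big(1+\frac2N\Big)\Big(1+\frac1{2N}\Big)G\le G+\frac{8b}{N^2}.$$
Summing over the levels and using Lemma 4.3, the expected shipping cost is at most
$$\frac3\alpha\Big(\frac1{R^2}+\sum_{i=1}^D\frac{8\,\mathbf Eb_i}{N_i^2}\Big)\le\frac3\alpha\cdot\frac{1+160D}{R^2}=O(1/R).\qquad\square$$

*Proof of Lemma 3.1.* By (1), the expected cost of a level-$D$ unit is at most $d_DW$ times the expected sum of the relative costs of $U_D,\ldots,U_0$. Shipping contributes $O(1/R)$ to this sum, by Lemma 4.4. By Lemmas 4.1 and 4.3, the other moves of case (c) contribute at most $23D/R^2=O(1/R)$, and the walk of case (b) contributes at most $10/R^4$. Relay restores the initial distribution after each level-$D$ unit, so the setup is paid only once. □

## 5 The Online Problem

We may assume that the online algorithm is lazy: it moves a server only to a requested site that has none. This increases neither the movement nor $Z$. Each site then holds at most one server, and we say that a site without a server holds a *hole*.

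A *step* moves a hole to an adjacent site without a hole, or from site $1$ to the point $0$, where the hole vanishes. A server move of length $\ell$ can be carried out in exactly $\ell$ steps, by shifting the holes along the way. It therefore suffices to count steps. We *charge* each step to the site that the hole leaves.

LEMMA 5.1. *If the number of holes in an interval drops by $z\ge0$ during some period, then at least $z^2/4$ steps are charged to the interval in that period.*

*Proof.* At least $z$ of the original holes leave the interval. A hole at distance $\ell$ from the outside needs at least $\ell$ steps charged to the interval, and at most two sites are at each distance. The total is at least $\sum_{u=1}^z u/2$. □

We may tell the algorithm the center of each burst as the burst begins. The next lemma shows that it still gains almost nothing by moving holes away.

LEMMA 5.2. *Let $\varepsilon_i=5i/m$. Suppose that a level-$i$ unit begins on a cell $J$ containing $H$ holes. For any deterministic online strategy and any initial configuration, the expected number of steps charged to $J$ during the unit is at least $d_i(H-\varepsilon_iw_i)$.*

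*Proof.* For $i=0$, every site is requested, so each of the $H$ holes must leave its site. Let $i\ge1$ and $\varepsilon=\varepsilon_{i-1}$. We consider a pass, then a burst, and then the whole unit.

*A pass.* Consider a cell of the pass that contains $H'$ holes when the pass begins. Suppose that this number has dropped by $z\ge0$ when the cell's own unit begins, taking $z=0$ if it has grown. By Lemma 5.1, at least $z^2/4\ge dz-d^2$ steps have been charged to the cell in the meantime. By induction, its unit adds at least $d(H'-z-\varepsilon w)$ in expectation. Hence the expected charge to this cell during the pass is at least
$$dH'-dw(\varepsilon+1/s). \tag{7}$$

*A burst.* Let its center be $j$. Number the sites $1,2,\ldots$ outward from the center on each side, and let $\delta(x)$ be the number of site $x$. Define
$$g_j(x)=\max\{0,\ mw+1-\delta(x)\},\qquad \Phi=\sum_{\text{holes }x}\min\{g_j(x),y\}.$$
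The height $y$ starts at $(m-1)w$ and is lowered by $d$ at the start of each of the $(m-1)s$ passes. Initially $\Phi\ge\sum_{\text{holes}}g_j(x)-2w^2$, and finally $\Phi=0$.

During a pass over $I_{j,r}$ we have $(m-r-1)w\le y\le(m-r)w$. Lowering $y$ affects only holes in $I_{j,r+1}$. So it decreases $\Phi$ by at most $d(H''+2w)$, where $H''$ is the number of holes in $I_{j,r}$ at the start of the pass.

The function $\min\{g_j,y\}$ is constant on $I_{j,r}$ together with its two neighboring sites. Steps charged to $I_{j,r}$ therefore leave $\Phi$ unchanged. Any other step charged to $J$ decreases $\Phi$ by at most $1$. Steps charged outside $J$ do not decrease it, since $g_j$ vanishes there.

Thus the steps that decrease $\Phi$ are distinct from those counted in (7), and the latter pay for the terms $dH''$ up to the error in (7). The terms $2dw$ sum to $2(m-1)w^2$, and the burst has at most $sm^2$ children. The expected charge to $J$ during the burst is therefore at least
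$$\sum_{\text{holes }x}g_j(x)-(mw)^2\Big(\varepsilon+\frac1s+\frac2m\Big), \tag{8}$$
where the sum refers to the configuration just before the burst.

*The unit.* Let $C$ be the expected charge to $J$ during the unit. If $C\ge d_iw_i$, we are done. Otherwise, by Lemma 5.1 and Jensen's inequality, the expected number of holes in $J$ before any given burst is at least
$$H-2\sqrt C\ \ge\ H-2w_i/m.$$
The center of that burst is uniform and independent of the configuration. Moreover, $\sum_jg_j(x)\ge mw$ at all sites of $J$ outside its first and last blocks, and those two blocks have $2w_i/K$ sites together. Averaging (8) over $j$ and summing over the $3N(K-1)$ bursts gives
$$C\ge d_i\Big(H-\frac{2w_i}m-\frac{2w_i}K\Big)-d_iw_i\Big(\varepsilon+\frac1s+\frac2m\Big).$$
Since $2/K+1/s\le1/m$, this is at least $d_i(H-\varepsilon_iw_i)$. □

*Proof of Lemma 3.2.* For large $R$ we have $\varepsilon_D=5D/m\le0.1$. There are at least $W-Z$ holes at the start of each level-$D$ unit. Apply Lemma 5.2 to each of the $T$ units and sum. □

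## 6 Lower Bound for Online Algorithms

Given a large $F$, choose the largest $R$ for which $W\le F$. Then $R=\Omega(\frac{\log F}{\log\log F})$. Let $T=\lfloor F/d_D\rfloor$, so that $F/2\le Td_D\le F$. In the setting of Lemma 3.2 we obtain
$$\mathbf E[\text{movement}+FZ]\ \ge\ 0.45\,FW. \tag{9}$$

*Proof of Theorem 2.1.* A *round* consists of one main batch containing a fresh copy of $\sigma_T$, followed by $\lceil F\rceil$ idle batches that each request only the point $0$. A round has $O(F^2)$ requests. The adversary plays $t$ rounds.

In each round, the offline algorithm clones its server until it has $2W/R^2$ of them. It serves the main batch as in Lemma 3.1, and then merges all servers at $0$. Its fees are at most $2FW/R^2$ and its rent is $O(F)$. Its expected cost per round is therefore $O(FW/R)$.

Fix a deterministic online algorithm. Let $Z_u$ be the number of its servers at the start of the $u$th main batch, plus the number of clones made during that batch. We simulate it on this batch by an algorithm as in Lemma 3.2. Project all positions onto $[0,W]$, bring each of the $Z_u$ servers from the supply at $0$, and leave removed servers idle. This adds at most $WZ_u\le FZ_u$ to the movement. By (9),
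$$\mathbf E\Big[\text{total movement}+2F\sum_uZ_u\Big]\ge0.45\,tFW. \tag{10}$$

It remains to pay for $\sum_uZ_u$. Let $k_u$ be the least number of servers on which rent is paid in an idle batch of round $u$, and let $k_0=1$. The total rent is at least $F(k_1+\cdots+k_t)$. Let $Q$ be the number of clones made before $k_t$ is attained. Then
$$\sum_uZ_u\le k_0+\cdots+k_{t-1}+Q.$$
By that time $Q+1-k_t$ servers have been removed, so in either deletion model the fees are at least $FQ-Fk_t$. Consequently
$$F\sum_uZ_u\le F+\text{rent}+\text{fees}.$$

By (10), the expected online cost is at least $0.225\,tFW-F$. A randomized algorithm is a distribution over deterministic ones, so the same bound holds for it. The ratio to the expected offline cost is $\Omega(R)$. Letting $t$ grow disposes of $c_0$, and if $c_0=0$ then one round suffices. □

### 6.1 Weak Adversaries and Infinitely Many Servers

On an unbounded line, distance can take the place of both the fee and the rent.

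COROLLARY 6.1. *For all sufficiently large $h$ and every $k\ge h$, every randomized algorithm for the $(h,k)$-server problem on the real line has competitive ratio $\Omega(\frac{\log h}{\log\log h})$. No randomized algorithm for the infinite server problem on the real line has a finite competitive ratio.*

*Proof.* Let all servers start at the origin. Choose the largest $R$ with $W\le h$, and take $F=W$ in the definition of $T$. Round $u=1,2,\ldots$ consists of a fresh copy of $\sigma_T$, translated by $2uW$.

We may assume the online algorithm is lazy. At the start of round $u$, all its servers are then at distance at least $W$ to the left of the point $2uW$. Each server used in the round pays at least $W$ to reach this point, which acts as the supply. By (9), the round costs at least $0.45W^2$ in expectation, however many servers the algorithm has.

The offline algorithm uses $2W/R^2\le h$ servers. It moves them to $2uW$ at cost $O(W^2/R^2)$, and serves the round at expected cost $O(W^2/R)$ by Lemma 3.1. The ratio is $\Omega(R)$. In the infinite server problem, $R$ may be taken arbitrarily large. □
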